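# Size and Arity of Datalog Explanations for Monotonic GNNs with Scoring Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic graph neural networks (GNNs) with scoring functions are link predictors whose behaviour can be reproduced exactly by Datalog programs. The known programs are very large, and it is natural to try to shrink them using auxiliary predicates or recursion. We determine how far this can go for max aggregation. We give a model with $L$ layers, one feature per vertex, weights $0$ and $1$, ReLU activations, and a DistMult decoder, for which every equivalent program of arity at most $cL/\log L$ has size $2^{\Omega(L)}$. Here $c>0$ is a constant, and programs may use recursion and inequalities. For a closely related model, the same bound holds for every sound program that derives one particular prediction. The bound on the arity is optimal up to a constant factor: every efficiently computable monotonic max GNN and scoring function with $\beta$-bit features has an equivalent non-recursive program of polynomial size and arity $O(\beta/\log\beta)$.

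## 1 Introduction

A knowledge graph stores unary and binary facts, and link prediction is the task of proposing binary facts that it lacks. A standard solution embeds each constant using a graph neural network (GNN), and then applies a scoring function such as DistMult (Yang et al. 2015) to pairs of embeddings (Schlichtkrull et al. 2018).

The numbers computed by such a model say little about why a link was predicted. This has motivated the study of *monotonic* GNNs, which can be translated into Datalog. Tena Cucala et al. (2022; 2023) obtain equivalent programs for max and max-sum aggregation. Morris, Tena Cucala, and Cuenca Grau (2025) extend this to scoring functions, covering max GNNs with any monotonically increasing scoring function, and max-sum GNNs with unbounded activations and a non-negative bilinear one. Wałęga and Cuenca Grau (2026a; 2026b) have since characterised monotonic GNN classifiers by means of preservation theorems, and Kuusisto and Lutz (2026) survey the area.

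These results show that an equivalent program or formula exists. The programs of Morris et al. list all sound rules of a given shape and have no way of naming intermediate results. In ontology-based data access, rewritings of this kind can often be compressed to polynomial size by auxiliary predicates (Gottlob and Schwentick 2012). One may hope for the same here, particularly for max GNNs, which never count neighbours.

The usual tools do not settle this. Pebble games and arity hierarchies (Kolaitis and Vardi 1995; Grohe 1996) show that a query is inexpressible with few variables or small arity, whereas our models are expressible with no auxiliary predicates at all. Size bounds for rewritings (Gottlob et al. 2014) rely on Boolean functions that are hard for circuits, whereas the model below simply takes a majority vote on the trees that we use. We know of no earlier size lower bound for translations of monotonic max GNNs into Datalog that allows recursion and non-unary auxiliary predicates.

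**Our Contribution** We exhibit an $L$-layer model of width one that satisfies the hypotheses of both equivalence theorems of Morris et al., and determine the size of its smallest equivalent program in three regimes. Here $c$ and $C$ are positive constants.

| Auxiliary predicates | Smallest equivalent program |
|---|---|
| none, as in Morris et al. | $2^{\Theta(2^L)}$ |
| arity at most $k$, for $1\le k\le cL/\log L$ | $2^{\Theta(L)}$ |
| arity at most $k$, for $k\ge CL/\log L$ | $L^{O(1)}$ |

The main result is the lower bound in the second row (Theorem 5), which allows recursion, inequalities, and arbitrary rule bodies. Using one clipped activation, we extend it from equivalent programs to explanations of a single prediction (Theorem 4). The third row is an instance of a general construction for monotonic max GNNs and scoring functions (Theorem 7).

Two of our ingredients have precedents. Encoding numbers as tuples of constants to obtain small Datalog programs is a standard device, used for example by Gottlob and Schwentick (2012). Charging a few exceptional inputs to each part of a computation is the pattern of bottleneck counting (Haken 1995; Garg et al. 2018).

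## 2 Background

**Datalog** We fix a finite signature of unary and binary *input* predicates. A *dataset* is a finite set of facts over it. Rules are constant-free, may contain inequalities in their bodies, and need not be safe; variables range over the constants of the dataset.

A *program* is a finite set of rules whose heads use *derived* predicates, which lie outside the signature. These are a binary output predicate $\hat R$ for each binary input predicate $R$, and any number of *auxiliary* predicates. A program *derives* a fact on $D$ if the fact belongs to its least fixpoint on $D$. Derivations are preserved by injective homomorphisms.

The *size* of a program is its number of symbols, and its *arity* is the largest arity of an auxiliary predicate. It is *flat* if its bodies contain no derived predicates. The programs of Morris et al., which are applied once, are flat in this sense. All logarithms are to base two.

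**Graph Neural Networks** A dataset is encoded as a graph with a vertex for each constant and a $c$-coloured edge $(a,b)\in E^c$ for each fact $R^c(a,b)$. The Boolean vector $\mathbf v_0$ lists the unary predicates that hold at $v$. A *max GNN* $\mathcal N$ with $L$ layers computes vectors of *features*

$$\mathbf v_\ell=\sigma_\ell\Big(\mathbf b_\ell+\mathbf A_\ell\mathbf v_{\ell-1}+\sum_c\mathbf B^c_\ell\max\{\mathbf u_{\ell-1}\mid (v,u)\in E^c\}\Big)$$

of dimension $\delta_\ell$. Maxima are taken componentwise, and $\max\emptyset=0$. The GNN is *monotonic* if all matrices are non-negative and each $\sigma_\ell$ is non-decreasing and non-negative.

**Scoring Functions** A scoring function $f$ with threshold $t_f$ *predicts* $R(a,b)$ if $f(R,\mathbf v^a_L,\mathbf v^b_L)\ge t_f$. It is *monotonically increasing* if it is non-decreasing in every component of its non-negative vector arguments. DistMult has $f(R,\mathbf h,\mathbf t)=\mathbf h^\top\mathbf M_R\mathbf t$ with $\mathbf M_R$ diagonal.

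By a *model* we mean a monotonic max GNN together with a monotonically increasing scoring function. By induction on the layers, the features of a model do not decrease along a homomorphism of graphs. Hence homomorphisms preserve its predictions.

**Soundness and Completeness** A program is *sound* for a model if, on every dataset, it derives $\hat R(a,b)$ only when the model predicts $R(a,b)$. It is *complete* if the converse holds, and *equivalent* if it is both sound and complete.

## 3 Sound Programs

In this section, we define a model and a family of datasets on which it makes a prediction. We then show that a small sound program of low arity misses this prediction on almost the whole family.

**A Counting Model** The signature consists of a unary predicate $U$ and binary predicates $E_0,E_1$.

**Definition 1.** The model $\mathcal M_L$ has $L$ layers of dimension one, with $\mathbf A_\ell=\mathbf b_\ell=0$, $\mathbf B^c_\ell=1$ for both colours, and ReLU activations. Its decoder is DistMult with $f(E_0,h,t)=ht$, $f(E_1,h,t)=0$, and $t_f=4^{L-1}$.

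We write $\mathrm{val}_\ell(a)$ for the feature of $a$ at layer $\ell$. Thus $\mathrm{val}_0(a)$ indicates whether $U(a)$ holds, and

$$\mathrm{val}_\ell(a)=\max_{E_0(a,b)}\mathrm{val}_{\ell-1}(b)+\max_{E_1(a,b)}\mathrm{val}_{\ell-1}(b).\tag{1}$$

In particular, $E_0(a,a)$ is predicted exactly when $\mathrm{val}_L(a)\ge2^{L-1}$.

**Marked Trees** A *node* is a binary word $v$ of length at most $L$, and its *height* is $L-|v|$. The root is the empty word $\varepsilon$. A *marking* is a set $X$ of leaves. We write $X(v)$ for the number of marked leaves at or below $v$, and $X(W)=|X\cap W|$ for a set $W$ of leaves.

The dataset $D_X$ contains $E_0(v,v0)$ and $E_1(v,v1)$ for each inner node $v$, and $U(v)$ for each $v\in X$. On this dataset, $\mathrm{val}_L(\varepsilon)=X(\varepsilon)$.

Assume $L\ge100$, and put

$$\lambda=\lceil\log L\rceil,\quad p=2^\lambda,\quad m=p^2,\quad n=\Big\lfloor\frac{L}{4\lambda}\Big\rfloor,\quad H=L-3\lambda n,\quad M=\frac{p^n}{4m}.$$

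Nodes of length at most $3\lambda n$ are *upper*, and the others are *lower*. A node of length $3\lambda(n-h)$, where $0\le h\le n$, is an *anchor of rank $h$*. The subtrees rooted at anchors of rank $0$ are the *bottom trees*. There are $(mp)^n$ of them, each of height $H\ge\lambda n$.

Each anchor has one of the $m$ *states* in $\{0,1\}^{2\lambda}$. The root has a fixed state $i_0$. If an anchor $w$ of positive rank has state $i$, then the anchor $wqr$, where $|q|=2\lambda$ and $|r|=\lambda$, has state $i$ if $r=0^\lambda$, and state $q$ otherwise. A bottom tree has the state of its root.

**Definition 2.** Let $Z$ be the set of integer vectors $z$, indexed by states, with $M\le z_{i_0}<2M$ and $0\le z_i<M$ for $i\ne i_0$. For $z\in Z$, put

$$o_i=mz_i-\sum_qz_q,\qquad a_i=2^{H-1}+o_i.$$

The marking $X_z$ places $a_i$ marks in each bottom tree of state $i$. Within a bottom tree, a node with $a$ marks passes $\lceil a/2\rceil$ to its left child and $\lfloor a/2\rfloor$ to its right child. We abbreviate $D_{X_z}$ to $D_z$.

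We have $|o_i|<2mM=p^n/2\le2^{H-1}$, so $0<a_i<2^H$. An anchor $w$ of rank $h$ and state $i$ satisfies

$$X_z(w)=2^{L-|w|-1}+m^ho_i.\tag{2}$$

This follows by induction on $h$: the next anchors below $w$ comprise $m$ of state $i$ and a further $p-1$ of each state, and $\sum_qo_q=0$. Since $0<o_{i_0}<p^n$, we obtain

$$2^{L-1}\le X_z(\varepsilon)<2^{L-1}+(mp)^n.\tag{3}$$

So $\mathcal M_L$ predicts $E_0(\varepsilon,\varepsilon)$ on every $D_z$, and it stops doing so if one mark is deleted from each bottom tree.

The following proposition is the core of the paper. It places no bound on the number of rules.

**Proposition 3.** *Let $k\ge2$, and let $\mathcal P$ be a program with at most $g$ derived predicates, each of arity at most $k$, and at most $s$ variables per rule. Let $Q$ be a derived predicate of positive arity such that, on every dataset, $\mathcal P$ derives $Q(a,\dots,a)$ only if $\mathrm{val}_L(a)\ge2^{L-1}$. Then the fraction of $z\in Z$ for which $\mathcal P$ derives $Q(\varepsilon,\dots,\varepsilon)$ on $D_z$ is at most*

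$$g\,s\,(2L)^{53k}\,2^{-L/4}.$$

The full proof is in Appendix A.1.

*Proof sketch.* We run $\mathcal P$ on a single dataset that has constants for all possible numbers of marks. A fact about nodes of $D_z$ is *robust* if its counterpart in that dataset is still derived when the counts are lowered by up to one mark per bottom tree.

A rule application touches at most $s$ bottom trees, so it preserves robustness up to a loss of $s$ marks in each of the regions into which the arguments of the fact cut the tree. The states are arranged so that moving $z$ in one direction lowers the counts of all the relevant regions together. The loss is therefore recovered, unless $z$ is within $s$ steps of the lowest parameter on its line for which the weakened statement holds.

There are only $gL^{O(k)}$ statements to consider, so for most $z$ every derived fact is robust. By (3), the fact $Q(\varepsilon,\dots,\varepsilon)$ cannot be robust. ∎

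**Explaining a Single Prediction** A user may want just one prediction explained, by a sound program chosen for that purpose. This can be equally expensive.

Let $\mathcal M^*_L$ be the model $\mathcal M_{2L}$ with two changes. Layer $L$ has bias $1-2^{L-1}$ and activation $\min(1,\mathrm{ReLU}(x))$, and the threshold is $4^L$. The feature at layer $L$ then indicates whether $\mathrm{val}_L\ge2^{L-1}$.

**Theorem 4.** *There is a constant $c>0$ such that, for all sufficiently large $L$, the model $\mathcal M^*_L$ makes a prediction on some dataset $D^*$ with the following property. Every program of arity at most $cL/\log L$ that is sound for $\mathcal M^*_L$ and derives this prediction on $D^*$ has size greater than $2^{L/10}$.*

The proof, in Appendix A.2, places $2^L$ independently chosen trees $D_z$ under a common root.

## 4 Equivalent Programs

We now turn to equivalent programs, and show that the arity at which the lower bound stops is optimal.

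**Lower Bound** A program equivalent to $\mathcal M_L$ derives $\hat E_0(\varepsilon,\varepsilon)$ on every $D_z$, and its size bounds both $g$ and $s$. Proposition 3 thus gives the following.

**Theorem 5.** *Let $L\ge100$ and $k\ge2$. Every program of arity at most $k$ that is equivalent to $\mathcal M_L$ has size at least $2^{L/8}(2L)^{-27k}$.*

The only property of the decoder used here is that $f(E_0,h,h)\ge t_f$ holds exactly when $h\ge2^{L-1}$.

**Upper Bounds** To cover general activations and scoring functions, we measure the work needed to evaluate them.

**Definition 6.** A model has *precision* $\beta\ge2$ if, for some $\eta>0$, all its features on all graphs with Boolean labels belong to $\Gamma=\{0,\eta,\dots,(2^\beta-1)\eta\}$. It has *cost* $\gamma\ge\beta+\sum_\ell\delta_\ell$ if, for arguments in $\Gamma$ written as $\beta$-bit multiples of $\eta$, Boolean circuits with at most $\gamma$ gates compute:

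1. each component of each layer's update from the vertex's own and aggregated features, rounded down to $\Gamma$; and
2. each test $f(R,\mathbf h,\mathbf t)\ge t_f$.

For ReLU GNNs and bilinear scoring functions with rational parameters, $\beta$ and $\gamma$ are polynomial in the bit length of the model. One can take $\eta=q^{-L}$, where $q$ is the product of the denominators.

**Theorem 7.** *Over a fixed signature, every model of precision $\beta$ and cost $\gamma$ has*

1. *an equivalent non-recursive program of size $\gamma^{O(1)}$ and arity $O(\beta/\log\beta)$; and*
2. *an equivalent non-recursive program without inequalities, of size $\gamma^{O(1)}$ and arity $O(\beta)$.*

The proof is in Appendix A.3. The arity depends on the embedding dimension and the scoring function only through $\beta$.

Both $\mathcal M_L$ and $\mathcal M^*_L$ have precision $L+1$ and cost $L^{O(1)}$. So the arities covered by Theorems 4 and 5, and the arity in Theorem 7(1), are optimal up to constant factors. The next corollary, proved in Appendix A.4, collects the three regimes.

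**Corollary 8.** *There are constants $c,C>0$ such that the least size of a program equivalent to $\mathcal M_L$ is*

1. *$2^{\Theta(2^L)}$ among flat programs;*
2. *$2^{\Theta(L)}$ among programs of arity at most $k$, if $1\le k\le cL/\log L$; and*
3. *$L^{O(1)}$ among programs of arity at most $k$, if $k\ge CL/\log L$.*

## 5 Conclusion

We showed that the Datalog programs known for monotonic max GNNs with scoring functions can be compressed to polynomial size, and that in the worst case this requires predicates of arity $\Theta(\beta/\log\beta)$ for $\beta$-bit features. With the unary and binary predicates of a knowledge graph, or with any fixed arity, exponential size is unavoidable even for a single prediction.

Our results have three limitations. For programs without inequalities, a factor of $\log\beta$ separates the bounds on the arity. Theorem 4 uses one clipped activation and a dataset obtained by a probabilistic argument, and we do not know whether it holds with ReLU alone. Finally, the lower bounds are asymptotic in the number of layers, so they do not constrain very shallow models.

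## A Full Proofs

### A.1 Proposition 3

We may assume $g,s\ge1$. If $k>L/24$, then the claimed bound exceeds $1$. So assume $k\le L/24$, which gives $12k\le p/2$.

**A Dataset with All Counts**

The dataset $D_{\mathrm{all}}$ has the following constants, where $c\in\{1,\dots,2^{L+1}\}$ is a *copy index*:

- $(0,y,c)$ for $y\in\{0,1\}$, of *height* $0$ and *weight* $y$;
- $(h,y_0,y_1,c)$ for $1\le h\le L$ and $0\le y_0,y_1\le2^{h-1}$, of height $h$ and weight $y_0+y_1$.

The predicate $U$ holds at each $(0,1,c)$. For $i\in\{0,1\}$, there is an $E_i$-edge from $(h,y_0,y_1,c)$ to every constant of height $h-1$ and weight $y_i$. By (1) and induction, a constant of height $h$ has $\mathrm{val}_h$ equal to its weight.

Given a marking $Y$, choose an injective map $\pi$ that sends each leaf $v$ to some $(0,Y(v),c)$, and each node $v$ of height $h\ge1$ to some $(h,Y(v0),Y(v1),c)$. This is a homomorphism from $D_Y$ to $D_{\mathrm{all}}$. For a derived predicate $P$ and a tuple $\mathbf t$ of nodes, we say that $Y$ *supports* $P(\mathbf t)$ if $\mathcal P$ derives $P(\pi(\mathbf t))$ on $D_{\mathrm{all}}$.

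Permuting constants that differ only in their copy index is an automorphism of $D_{\mathrm{all}}$. So the choice of $\pi$ is irrelevant, and we have the following.

> **(S)** Whether $Y$ supports $P(\mathbf t)$ depends only on $P$, on which entries of $\mathbf t$ are equal, on their heights, and on the counts of $Y$ at these entries and at their left and right children.

**Regions**

Let $\mathbf t$ be a tuple of at most $k$ nodes. Let $S(\mathbf t)$ consist of its entries and their pairwise longest common prefixes. This set is closed under longest common prefixes and has at most $2k-1$ elements. Let $C(\mathbf t)$ consist of the root, the nodes of $S(\mathbf t)$, and their children. Then $|C(\mathbf t)|\le6k$.

For $u\in C(\mathbf t)$, the *region* $W_u$ is the set of leaves whose longest prefix in $C(\mathbf t)$ is $u$. The regions partition the leaves. The counts of a marking on the regions determine its counts at all nodes of $C(\mathbf t)$.

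If $u\in S(\mathbf t)$ is an inner node, then $W_u$ is empty. Otherwise, there is at most one topmost node of $C(\mathbf t)$ strictly below $u$. Indeed, each such node must belong to $S(\mathbf t)$, and two of them would have a longest common prefix in $S(\mathbf t)$, which could only be $u$. We call this node, if it exists, the *hole* of $W_u$. So $W_u$ consists of the leaves at or below $u$ that are not at or below its hole.

Let $\mathrm{bt}(W)$ be the number of bottom trees all of whose leaves lie in $W$. For $e\ge0$, a marking $Y$ is *$e$-close to $(z,\mathbf t)$* if every region $W$ of $\mathbf t$ satisfies

$$Y(W)\ge X_z(W)-\max(0,\mathrm{bt}(W)-e).$$

A fact $P(\mathbf t)$ is *$e$-robust at $z$* if it is supported by every marking that is $e$-close to $(z,\mathbf t)$. This condition becomes weaker as $e$ grows.

**Applying a Rule**

**Lemma 9.** *Consider an instance of a rule of $\mathcal P$ whose input atoms and inequalities hold in $D_z$, and whose derived body facts are $0$-robust at $z$. Then its head $P(\mathbf t)$ is $s$-robust at $z$.*

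*Proof.* Call a bottom tree *touched* if one of its nodes occurs in the instance. At most $s$ bottom trees are touched.

Let $Y$ be $s$-close to $(z,\mathbf t)$. We change $X_z$ into a marking $Y'$ with $Y'(W)=Y(W)$ for every region $W$ of $\mathbf t$. If $Y(W)\ge X_z(W)$, we add marks in $W$. Otherwise,

$$0<X_z(W)-Y(W)\le\mathrm{bt}(W)-s,$$

and we delete one mark from each of $X_z(W)-Y(W)$ untouched bottom trees in $W$. This is possible because every bottom tree has a mark.

Let $P'(\mathbf u)$ be a derived body fact. An untouched bottom tree has no node of $C(\mathbf u)$ strictly below its root, so it lies within one region of $\mathbf u$. Each region $W$ of $\mathbf u$ has therefore lost at most $\mathrm{bt}(W)$ marks. Hence $Y'$ is $0$-close to $(z,\mathbf u)$, and it supports $P'(\mathbf u)$.

No leaf occurring in the instance has lost its mark, so the input atoms hold in $D_{Y'}$. The injective homomorphism $\pi$ for $Y'$ thus maps the whole body to literals that hold in the fixpoint on $D_{\mathrm{all}}$. So $Y'$ supports $P(\mathbf t)$, and by (S) so does $Y$. ∎

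**Profiles**

Given $z$, we assign a *label* to each node other than the root.

- Write an upper node as $w\omega$, where $w$ is the nearest anchor strictly above it. Its label consists of the state of $w$ and the word $\omega$.
- A lower node at distance $d$ from the root of a bottom tree of state $i$ has $\lfloor a_i/2^d\rfloor+\kappa$ marks, for some $\kappa\in\{0,1\}$. Its label is $(i,\kappa)$.

The *profile* of $(z,\mathbf t)$ lists the nodes of $C(\mathbf t)$ in lexicographic order, without their names. For each node other than the root, it records the height, the label, the list position of the nearest proper ancestor in $C(\mathbf t)$, and the side of that ancestor on which the node lies. It also records the list position of each entry of $\mathbf t$.

There are at most $(L+1)\cdot p^2\cdot p^3\cdot12k\le p^7$ possible records for a node. Hence tuples of a given length have at most $(p^7+1)^{6k}(6k)^k\le p^{50k}$ profiles. If two pairs have the same profile, then their regions correspond, and corresponding regions have the same cardinality and the same value of $\mathrm{bt}$.

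Each profile determines a set $J$ of states. It consists of $i_0$, the state in each label, and the first $2\lambda$ letters of each word $\omega$ that occurs in a label and has length at least $2\lambda$. We have $1\le|J|\le12k\le p/2$. Let $\mathbf 1_J$ be the indicator vector of $J$.

**Changing the Parameter**

**Lemma 10.** *Let $z,z'\in Z$. Suppose that $(z,\mathbf t)$ and $(z',\mathbf t')$ have the same profile, and that $z'=z-\tau\mathbf 1_J$ for an integer $\tau\ge0$. Then corresponding regions $W$ and $W'$ satisfy $X_z(W)-X_{z'}(W')\ge0$. If $\mathrm{bt}(W)>0$, this difference is at least $\tau$.*

*Proof.* Put $j=|J|$. For an upper node $v$, the count $X_z(v)$ is an affine function of $z$ that is determined by the height and label of $v$. Let the integer $\xi(v)$ be its increase when $\mathbf 1_J$ is added to $z$. By (2), an anchor of rank $h$ has $\xi=m^h(m-j)$ if its state is in $J$, and $\xi=-m^hj$ otherwise.

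Let $v\ne\varepsilon$ be an upper node of $C(\mathbf t)$. Let $w$ be the nearest anchor strictly above $v$, and let its rank be $h+1$. Divide the anchors of rank $h$ below $w$ into *groups* $\{wqr\mid r\in\{0,1\}^\lambda\}$, one for each state $q$. The state of $w$ is in $J$, so each group has a member with state in $J$. The sum of $\xi$ over a group is therefore at least

$$m^h(m-j)-(p-1)m^hj=m^h(m-pj)\ge m^{h+1}/2.$$

Either $v$ lies above two or more whole groups, or it extends some $wq$. In the second case $q\in J$, so every member of that group has its state in $J$. We draw two conclusions.

**(i)** We have $\xi(v)\ge m^h(m-j)$, with equality only if $v$ is an anchor of rank $h$. This also holds for the root, with $h=n$.

**(ii)** If $u\in C(\mathbf t)$ is a proper ancestor of $v$, then $\xi(u)>\xi(v)$.

To see (ii), first let $u$ be any proper ancestor of $v$ at or below $w$. The anchors of rank $h$ that lie below $u$, but not at or below $v$, form a non-empty union of whole groups and single anchors with states in $J$. So $\xi(u)>\xi(v)$. If instead $u\in C(\mathbf t)$ lies strictly above $w$, then (i) applied to $u$ gives $\xi(u)\ge m^{h+1}(m-j)=\xi(w)>\xi(v)$.

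Now let $W=W_u$ be a non-empty region, and put $\Delta=X_z(W)-X_{z'}(W')$.

**(Case 1)** *The node $u$ is upper, and there is no hole or the hole $v$ is upper.* Then $\Delta$ is $\tau\xi(u)$ or $\tau(\xi(u)-\xi(v))$. By (i) and (ii), $\Delta\ge\tau$.

**(Case 2)** *The node $u$ is upper and the hole $v$ is lower, with label $(i,\kappa)$.* Since $i\in J$, passing from $z$ to $z'$ lowers $a_i$ by $\tau(m-j)$. The count $\lfloor a_i/2^d\rfloor+\kappa$ at the hole falls by at most this amount. So $\Delta\ge\tau(\xi(u)-(m-j))$. If $u$ is the root of a bottom tree, then $\mathrm{bt}(W)=0$ and (i) gives $\Delta\ge0$. Otherwise, (i) gives $\xi(u)>m-j$, and so $\Delta\ge\tau$.

**(Case 3)** *The node $u$ is lower, in a bottom tree of state $i\in J$.* Then $\mathrm{bt}(W)=0$. Up to an additive constant fixed by the profile, the count of $W$ is $\lfloor a_i/2^d\rfloor$ or $\lfloor a_i/2^d\rfloor-\lfloor a_i/2^{d'}\rfloor$, where $d<d'$. Both expressions are non-decreasing in $a_i$, because every multiple of $2^{d'}$ is a multiple of $2^d$. Since $a_i$ does not increase from $z$ to $z'$, we have $\Delta\ge0$. ∎

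**Lemma 11.** *In the setting of Lemma 10, suppose that $\tau\ge s$ and that $P(\mathbf t')$ is $s$-robust at $z'$. Then $P(\mathbf t)$ is $0$-robust at $z$.*

*Proof.* Let $Y$ be $0$-close to $(z,\mathbf t)$. Corresponding regions have equal cardinalities, so there is a marking $Y'$ with $Y'(W')=Y(W)$ for all of them. By Lemma 10,

$$Y'(W')\ge X_z(W)-\mathrm{bt}(W)\ge X_{z'}(W')-\max(0,\mathrm{bt}(W')-s).$$

So $Y'$ is $s$-close to $(z',\mathbf t')$, and it supports $P(\mathbf t')$. By (S), $Y$ supports $P(\mathbf t)$. ∎

**Conclusion**

Fix a derived predicate $P$ and a profile, with its set $J$. Let $A\subseteq Z$ contain each $z$ for which there is a tuple $\mathbf t$ such that $(z,\mathbf t)$ has this profile and $P(\mathbf t)$ is $s$-robust at $z$. Call $z\in A$ *exceptional* if $A$ contains no point $z-\tau\mathbf 1_J$ with $\tau\ge s$.

On a line in direction $\mathbf 1_J$, every exceptional point is fewer than $s$ steps above the lowest point of $A$ on that line. So the line has at most $s$ exceptional points. At most $|J|M^{m-1}$ such lines meet $Z$, since the lowest point of $Z$ on a line has some coordinate in $J$ at its minimum.

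We have $|Z|=M^m$ and $M>2^{L/4}/(4p^3)$. Summing over all predicates and profiles, the fraction of parameters that are exceptional for at least one of them is at most

$$g\cdot p^{50k}\cdot\frac{sp}{M}\le4gs\,p^{50k+4}\,2^{-L/4}\le gs\,(2L)^{53k}\,2^{-L/4}.$$

Let $z$ be any other parameter. By Lemma 11, every fact that is $s$-robust at $z$ is $0$-robust at $z$. By Lemma 9 and induction on derivations, every fact that $\mathcal P$ derives on $D_z$ with a derived predicate is therefore $0$-robust at $z$.

Suppose that $Q(\varepsilon,\dots,\varepsilon)$ is such a fact. Let $Y$ be obtained from $X_z$ by deleting one mark from each bottom tree. Then $Y$ is $0$-close to $(z,(\varepsilon,\dots,\varepsilon))$, so it supports the fact. Hence $\mathcal P$ derives $Q(a,\dots,a)$ on $D_{\mathrm{all}}$ for a constant $a$ with $\mathrm{val}_L(a)=Y(\varepsilon)$. By (3), $Y(\varepsilon)<2^{L-1}$, which contradicts the hypothesis on $Q$. So the fact is derived only for exceptional parameters. ∎

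### A.2 Theorem 4

Choose $z_w\in Z$ independently and uniformly for each $w\in\{0,1\}^L$. Let $D^*$ be the marked tree of height $2L$ whose subtree at $w$ is a copy of $D_{z_w}$. By (3), each $w$ has feature $1$ at layer $L$. So $\mathcal M^*_L$ predicts $E_0(\varepsilon,\varepsilon)$ on $D^*$.

Put $k=\lfloor cL/\log L\rfloor$, and take $L$ large enough that $k\ge2$. Fix a word $w$, and a sound program $\mathcal P$ of arity at most $k$ and size at most $s=2^{L/10}$.

**Isolating One Subtree**

For a dataset $D$ and a constant $a$ of $D$, let $D[a]$ extend $D$ with the following:

- new constants $c_0,\dots,c_{L-1}$, forming a path $c_0,\dots,c_{L-1},a$ whose edge colours spell $w$;
- a set $\Theta$ of $2^{2L+1}$ new constants, with all possible facts over $\Theta$;
- an edge from each $c_i$ to each element of $\Theta$, in the colour that the path does not use at $c_i$.

Suppose that $\mathcal P$ derives $\hat E_0(c_0,c_0)$ on $D[a]$. By soundness, $c_0$ has the largest possible final feature, namely $2^L$. Every summand along the path must then be as large as possible. So $a$ has feature $1$ at layer $L$, which means that $\mathrm{val}_L(a)\ge2^{L-1}$ in $D$.

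Also, $D^*$ has an injective homomorphism to $D_{z_w}[\varepsilon]$. It sends the subtree at $w$ to $D_{z_w}$, the proper prefixes of $w$ to the $c_i$, and all other nodes into $\Theta$. So if $\mathcal P$ derives the prediction on $D^*$, then it derives $\hat E_0(c_0,c_0)$ on $D_{z_w}[\varepsilon]$.

**Eliminating the New Constants**

We construct a program $\mathcal P_w$ that simulates, on $D$, the run of $\mathcal P$ on each $D[a]$. A *pattern* for a derived predicate says whether each argument is a constant of $D$, a particular $c_i$, or an element of $\Theta$. It also says which arguments in $\Theta$ are equal. For each derived predicate and pattern, $\mathcal P_w$ has a predicate whose arguments are $a$ and the arguments in $D$.

To obtain the rules, we replace some of the variables of a rule of $\mathcal P$ by new constants, in every possible way, and let the remaining variables range over $D$. We then evaluate the input atoms and inequalities that mention a new constant. An edge of the path's colour from $c_{L-1}$ to a variable identifies that variable with $a$. Every other such literal is simply true or false. We drop true literals, discard rules with a false literal, and replace each derived atom according to its pattern.

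Every permutation of $\Theta$ is an automorphism of $D[a]$. So facts with the same pattern and the same arguments in $D$ are derived together, and the simulation is exact by induction on derivations. In particular, $\mathcal P_w$ has a unary predicate $Q$ such that $Q(a)$ is derived on $D$ exactly when $\mathcal P$ derives $\hat E_0(c_0,c_0)$ on $D[a]$.

**Conclusion**

The program $\mathcal P_w$ has at most $s(L+k+1)^k$ derived predicates, each of arity at most $k+1$, and at most $s+1$ variables per rule. By Proposition 3, it derives $Q(\varepsilon)$ on $D_z$ for a fraction of at most $2^{L/5-L/4}L^{O(k)}$ of all $z$. This is at most $1/2$ if $c$ is small and $L$ is large.

Each $\mathcal P_w$ depends only on $\mathcal P$ and $w$, and the $z_w$ are independent. So $\mathcal P$ derives the prediction on $D^*$ with probability at most $2^{-2^L}$. Up to renaming, there are $2^{O(s\log s)}<2^{2^L}$ programs of size at most $s$. By the union bound, there is a choice of $D^*$ on which no sound program of this size and arity derives the prediction. ∎

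### A.3 Theorem 7

**Computing with Digits**

Let $r=2^j\ge2$, and let $d_0,\dots,d_{r-1}$ be tuples of variables of equal length, called *digits*. Every auxiliary predicate carries all the digits as additional arguments, which we leave implicit. A bit is written as $d_0$ or $d_1$, and an element of $\Gamma$ as a sequence of $\lceil\beta/j\rceil$ digits.

Rules with empty bodies define the table of NAND, and the table that relates each digit to its $j$ bits. A Boolean circuit can then be expressed as a conjunction of table atoms, with fresh variables for its wires. We write such a conjunction in square brackets. The following rules, taken for all applicable indices, compute lower bounds on the features:

$$
\begin{gathered}
\top\to V_{0,i}(x,0),\qquad U_i(x)\to V_{0,i}(x,1),\\
\top\to G_{\ell,c,i}(x,0),\qquad R^c(x,y)\wedge V_{\ell-1,i}(y,a)\to G_{\ell,c,i}(x,a),\\
\bigwedge_{i'}V_{\ell-1,i'}(x,a_{i'})\wedge\bigwedge_{c,i'}G_{\ell,c,i'}(x,a_{c,i'})\wedge[\,a\text{ is the rounded update}\,]\to V_{\ell,i}(x,a),\\
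\bigwedge_iV_{L,i}(x,h_i)\wedge\bigwedge_iV_{L,i}(y,t_i)\wedge[\,f(R,\mathbf h,\mathbf t)\ge t_f\,]\to O_R(x,y).
\end{gathered}
$$

Here $U_i$ is the $i$-th unary input predicate. The rules are non-recursive and have size polynomial in $\gamma$, $r$, and the length of a digit. They have two properties.

**(a)** For any values of the digits, the encodings of the exact features are derived. So $O_R(a,b)$ is derived whenever $R(a,b)$ is predicted.

**(b)** If the values of the digits are pairwise distinct, then the tables are correct. By monotonicity and induction on $\ell$, each derived number is then at most the corresponding feature or aggregate. So $O_R(a,b)$ is derived only if $R(a,b)$ is predicted.

**With Inequalities**

Let the digits be single variables, and let $r$ be the least power of two with $r\ge\sqrt\beta$. Add a rule that derives $\hat R(x,y)$ from $O_R(x,y)$ and the inequalities between all pairs of digits. By (a) and (b), this rule is sound, and it is complete on datasets with at least $r$ constants. The arity is $O(r+\beta/j)=O(\beta/\log\beta)$.

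For datasets with at least two but fewer than $r$ constants, we add a rule that guesses a graph and evaluates the model on it. The rule uses two distinct constants as bits, with their own NAND table, and has variables $x_1,\dots,x_{r+2}$ and head $\hat R(x_1,x_2)$. For each input atom over these variables it has a bit. An auxiliary predicate of arity at most five allows this bit to be $0$ always, and to be $1$ if the atom holds. The body evaluates the model on the graph with $r+2$ vertices described by these bits, using a circuit of size $\gamma^{O(1)}$. It requires that $R$ be predicted between the first two vertices.

The guessed graph has a homomorphism to the dataset, so the rule is sound. For completeness, let $x_3,\dots,x_{r+2}$ list all the constants, with repetitions, and set each bit to the truth value of its atom. Maxima ignore repetitions, so each vertex then has the same features as its constant.

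Up to renaming, there are only constantly many datasets with one constant. For each prediction on such a dataset, we add the flat rule obtained by replacing the constant with a variable. These rules are sound because homomorphisms preserve predictions. This proves the first claim.

**Without Inequalities**

Take $r=2$. Let $d_1$ consist of $y$, one fresh variable for each unary input predicate, and two fresh variables for each binary input predicate. Let $d_0=(x,\dots,x)$ have the same length, which is a constant.

Consider each set $\chi$ of input predicates such that the model predicts $R$ on the one-vertex graph with exactly the labels and loops in $\chi$. For each such set, add a rule with head $\hat R(x,y)$. Its body contains $O_R(x,y)$ with digits $d_0,d_1$ and, for each predicate in $\chi$, the atom over that predicate's fresh variables.

To see that this rule is sound, consider an instance whose body holds. If $d_0$ and $d_1$ have different values, then (b) applies. Otherwise, $x$ and $y$ denote the same constant, and this constant has all the labels and loops in $\chi$. The prediction then follows by preservation under homomorphisms.

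For completeness, suppose that $R(a,b)$ is predicted on $D$, and let $\chi$ be the set of predicates occurring in $D$. Merging all the constants of $D$ is a homomorphism, so the program contains the rule for $\chi$. Its input atoms can be satisfied in $D$, and (a) supplies the remaining atom. The arity is $O(\beta)$, which proves the second claim. ∎

### A.4 Corollary 8

**Flat Programs**

For a marking $X$, let $T_X$ be the restriction of $D_X$ to the root and the prefixes of members of $X$. By (1) and induction, $\mathrm{val}_L(a)$ is the largest $|X|$ such that $T_X$ has a homomorphism to the dataset that sends the root to $a$.

For each pair of markings $X,Y$ with $|X||Y|\ge4^{L-1}$, take the rule with head $\hat E_0(x,y)$ whose body consists of $T_X$ rooted at $x$ and a disjoint copy of $T_Y$ rooted at $y$. These rules form an equivalent flat program of size $2^{O(2^L)}$.

Conversely, consider an equivalent flat program. For each marking $X$ with $|X|=2^{L-1}$, some rule $\rho$ derives $\hat E_0(\varepsilon,\varepsilon)$ on $D_X$. Turn the body of $\rho$ into a dataset by regarding its variables as distinct constants. Add an edge from a fresh constant to each variable, so that all the variables occur; this leaves their features unchanged.

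The rule applies to this dataset, so by soundness some head variable has $\mathrm{val}_L\ge2^{L-1}$. Hence there is a marking $X_\rho$, with $|X_\rho|\ge2^{L-1}$, such that $T_{X_\rho}$ maps into the body with its root at that variable. Whenever $\rho$ derives $\hat E_0(\varepsilon,\varepsilon)$ on $D_X$, we therefore have $X_\rho\subseteq X$. So $\rho$ serves only one marking of cardinality $2^{L-1}$, and the program has at least

$$\binom{2^L}{2^{L-1}}=2^{\Omega(2^L)}$$

rules.

**Auxiliary Predicates**

The lower bound in the second claim follows from Theorem 5, for a sufficiently small $c$. For the upper bound, use a unary predicate $V_{\ell,a}$ expressing $\mathrm{val}_\ell\ge a$, for each $1\le a\le2^\ell$, with $V_{0,1}=U$. For all $0\le a_0,a_1\le2^{\ell-1}$ that are not both zero, take the rule

$$\bigwedge_{i:\,a_i>0}\big(E_i(x,y_i)\wedge V_{\ell-1,a_i}(y_i)\big)\to V_{\ell,a_0+a_1}(x).$$

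Add $V_{L,a}(x)\wedge V_{L,b}(y)\to\hat E_0(x,y)$ whenever $ab\ge4^{L-1}$. By (1), this program is equivalent to $\mathcal M_L$, and its size is $O(4^L)$.

The third claim is Theorem 7(1) with $\beta=L+1$. ∎
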